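# A Modified Proximal Point Algorithm and Its Exact Convergence Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal point algorithm of Weng, Wu, and Chao seeks a minimizer of a convex function that is also fixed by a single-valued and a compact-valued nonexpansive mapping in a complete CAT(0) space. Assuming, as they do, that solutions exist and are endpoints of the multivalued mapping, we determine all positive weights and step sizes for which the algorithm always Δ-converges to a solution. A strictly weaker series test is shown to be necessary and sufficient for convergence in all proper CAT(0) spaces. For parameters bounded away from zero, we also characterize the spaces in which the convergence is always strong.

## 1. Introduction

Many optimization problems ask for a minimizer that also satisfies fixed point constraints, often in a space without linear structure. An iterative method for such a problem depends on parameters, and one would like to know precisely which choices make it work.

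A geodesic space is a CAT(0) space if distances between points of a geodesic triangle never exceed the corresponding distances in its Euclidean comparison triangle [1, 2]. Throughout, \(D\) is a nonempty closed convex subset of a complete CAT(0) space. The resolvent of a proper convex lower semicontinuous function \(f:D\to(-\infty,\infty]\) is
\[
J_\lambda x=\operatorname*{argmin}_{y\in D}\Big[f(y)+\frac1{2\lambda}d^2(y,x)\Big].
\]
The proximal point algorithm \(x_{n+1}=J_{\lambda_n}x_n\) goes back to Martinet [3] and Rockafellar [4]. Bačák [5] proved its Δ-convergence when a minimizer exists and \(\sum\lambda_n=\infty\). Strong convergence can fail [6]. Recent extensions treat monotone vector fields [7] and stochastic objectives [8].

Resolvents have also been combined with single-valued and multivalued mappings [9–12]. For nonexpansive mappings \(T\) and \(S\), where \(S\) has compact convex values, Weng, Wu, and Chao [13] studied
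\[
w_n=J_{\lambda_n}x_n,\qquad p_n\in Sw_n,\qquad x_{n+1}=\alpha_nx_n\oplus\beta_np_n\oplus\gamma_nTp_n. \tag{1}
\]
Here \(\alpha_n,\beta_n,\gamma_n,\lambda_n>0\) and \(\alpha_n+\beta_n+\gamma_n=1\). They assumed that \(\Omega=F(T)\cap F(S)\cap\operatorname{argmin}f\) is nonempty and that \(Sq=\{q\}\) for \(q\in\Omega\), where \(F\) denotes the fixed point set. Their main theorem gives Δ-convergence to a point of \(\Omega\) if
\[
\inf_n\min\{\alpha_n,\beta_n,\gamma_n,\lambda_n\}>0. \tag{2}
\]

Weaker sufficient controls are known for projections and firmly nonexpansive mappings in Euclidean or Hilbert spaces. They include the divergent sums of Aharoni and Censor [14], the intermittent controls treated by Bauschke and Borwein [15], and Tseng's quasi-cyclic order [16]. Algorithm (1) has an additional difficulty. Fixed points of \(S\) outside \(\Omega\) need not be endpoints, so the iterates may travel along \(F(S)\), satisfying each constraint only while it is being tested.

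In this article, a number \(\kappa(I)\), computed from the parameters alone, is attached to each finite interval \(I\) of indices. For compact-valued \(S\), and under the above assumptions on \(\Omega\), the following results are proved.

1. Algorithm (1) always Δ-converges to a solution if and only if intervals with \(\kappa\) bounded away from zero recur with bounded gaps, the gaps being measured by \(\sum(1-\alpha_n)\) (Theorem 2).
2. It always converges to a solution in proper spaces if and only if \(\sum\kappa(I_j)=\infty\) for some disjoint intervals \(I_j\) (Theorem 3).
3. Under (2), it always converges strongly in \(D\) if and only if no sphere of \(D\) contains a path that Δ-converges to its center (Theorem 4).

The first two conditions remain necessary when the values of \(S\) are required to be convex.

## 2. Preliminaries

For \(x,y,z\in D\) and \(t\in[0,1]\),
\[
d^2((1-t)x\oplus ty,z)\le(1-t)d^2(x,z)+td^2(y,z)-t(1-t)d^2(x,y). \tag{3}
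\]
The metric is jointly convex, and projections onto closed convex sets are nonexpansive [1]. The set \(D\) is *proper* if its closed balls are compact. A multivalued mapping is nonexpansive if \(H(Sx,Sy)\le d(x,y)\), where \(H\) is the Pompeiu–Hausdorff distance.

**Definition 1.** A triple \((f,T,S)\) on \(D\) is *admissible* if \(f\) is proper, convex, and lower semicontinuous, \(T:D\to D\) is nonexpansive, \(S\) is nonexpansive with nonempty compact values in \(D\), \(\Omega\ne\emptyset\), and \(Sq=\{q\}\) for all \(q\in\Omega\). An *orbit* is a sequence generated by (1) from any \(x_1\in D\) with any selections \(p_n\).

**Definition 2** (see [2]). The asymptotic center of a bounded sequence \(\{z_k\}\) is the unique minimizer of \(\limsup_k d(z_k,\cdot)\). The sequence *Δ-converges* to \(q\) if \(q\) is the asymptotic center of every subsequence. Equivalently,
\[
\liminf_k\,[d(z_k,y)-d(z_k,q)]\ge0\qquad\text{for all }y\in D. \tag{4}
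\]

By (4), Δ-convergence to \(q\) is preserved under perturbations tending to zero, and under replacing each \(z_k\) by a point of \([q,z_k]\). It also holds whenever every subsequence has a further subsequence that Δ-converges to \(q\).

**Lemma 1** (see [2]). *Every bounded sequence has a Δ-convergent subsequence, and closed convex sets contain the Δ-limits of their sequences. If all Δ-cluster points of a bounded sequence \(\{z_k\}\) lie in a set \(C\), and \(d(z_k,q)\) is nonincreasing for each \(q\in C\), then \(\{z_k\}\) Δ-converges to a point of \(C\).*

**Lemma 2** (see [2]). *The resolvent is nonexpansive, and for \(x,y\in D\),*
\[
d^2(J_\lambda x,y)+d^2(J_\lambda x,x)+2\lambda f(J_\lambda x)\le d^2(x,y)+2\lambda f(y).
\]

A combination of three points is formed by two successive geodesic combinations. Our results hold for every bracketing.

**Lemma 3.** *Let \(m=\mu_1z_1\oplus\mu_2z_2\oplus\mu_3z_3\), with positive weights of sum one. For every \(z\in D\),*
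\[
d(m,z)\le\sum_i\mu_id(z_i,z),\qquad d^2(m,z)+\frac12\sum_i\mu_id^2(z_i,m)\le\sum_i\mu_id^2(z_i,z).
\]

*Proof.* The first inequality follows from convexity. For the second, relabel so that \(m=\mu_1z_1\oplus(1-\mu_1)y\), where \(y\) is the normalized combination of \(z_2,z_3\). Two applications of (3) give
\[
\sum_i\mu_id^2(z_i,z)-d^2(m,z)\ge\mu_1d^2(z_1,m)+\sum_{i=2,3}\mu_i[d^2(m,y)+d^2(y,z_i)].
\]
Each bracket is at least \(d^2(m,z_i)/2\). ∎

Put \(s_n=1-\alpha_n\), \(t_n=\sum_{m<n}s_m\), \(\rho_n=s_n/\alpha_n\), and
\[
a_{1,n}=\min\{\alpha_n,\beta_n\},\qquad a_{2,n}=\min\{\beta_{n-1},\gamma_{n-1}\},\qquad a_{3,n}=s_n\min\{1,\lambda_n\},
\]
with \(a_{2,1}=0\). These three weights measure how strongly \(S\), \(T\), and \(f\) are tested at \(x_n\), while \(\rho_n\) measures how freely the iterate can move. For a finite interval \(I=\{k,\dots,l\}\), define
\[
\rho(I)=\sum_{n=k}^{l-1}\rho_n,\qquad a_i(I)=\sum_{n=k}^la_{i,n},\qquad
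\kappa(I)=\min\Big\{\frac1{\rho(I)},\,a_1(I),\,a_2(I),\,a_3(I)\Big\},
\]
where \(1/0=\infty\).

**Definition 3.** We consider two conditions on the parameters.

**(C1)** There are disjoint intervals \(I_1<I_2<\cdots\), with first elements \(m_j\), such that \(\inf_j\kappa(I_j)>0\) and \(\sup_j(t_{m_{j+1}}-t_{m_j})<\infty\).

**(C2)** There are disjoint intervals \(I_1,I_2,\dots\) such that \(\sum_j\kappa(I_j)=\infty\).

For the necessity proofs, we use an analogue of the critical radius of a Schrödinger potential (cf. [17]):
\[
R_i(n)=\inf_{I\ni n}\max\{\rho(I),1/a_i(I)\},\qquad R(n)=\max_iR_i(n).
\]
These numbers are finite. Since \(a_i(I)\le\rho(I)+1\), we have \(R_i\ge1/2\) and \(\kappa\le2\). Extending an interval by one index gives \(|R_i(n+1)-R_i(n)|\le\rho_n\). The same bound holds for \(R\), and hence
\[
\Big|\frac{R_i(n+1)}{R(n+1)}-\frac{R_i(n)}{R(n)}\Big|\le\frac{2\rho_n}{R(n)}. \tag{5}
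\]
Call \(i\) *cheap at \(n\)* if \(R_i(n)\ge R(n)/4\), and set
\[
c_n=\sum_{i\text{ cheap at }n}a_{i,n}+\min\Big\{\frac1{R(n)},\frac{\rho_n}{R(n)^2}\Big\}.
\]

**Lemma 4.** *Suppose that \(\sum s_n=\infty\).*

*(i) If (C2) fails, then \(R(n)\to\infty\) and \(\sum c_n<\infty\).*

*(ii) If (C1) fails, then for all \(L,M,\varepsilon>0\) there are arbitrarily late intervals \(W=\{m,\dots,l\}\) such that \(L\le t_l-t_m\le L+1\), \(R\ge M\) on \(W\), and \(\sum_{n\in W}c_n\le\varepsilon\).*

*Proof.* Place the indices on a line, with \(n\) and \(n+1\) at distance \(\rho_n\). We use two observations.

(a) If \(R(n)<M\), some interval \(I\ni n\) has all its points at distance less than \(M\) from \(n\) and satisfies \(\kappa(I)\ge1/(2M)\). Indeed, take the union of three intervals witnessing \(R_i(n)<M\).

(b) If an interval \(B\) begins at \(k\) and \(\rho(B)\le r/8\), where \(r=R(k)\), then \(\sum_Bc_n\le16/r\). To see this, note that \(R\ge7r/8\) on \(B\). If \(i\) is cheap at some \(n\in B\), then \(R_i(n)\ge7r/32>\rho(B)\), so \(a_i(B)\le32/(7r)\). The remaining terms of the \(c_n\) total at most \(\rho(B)/(7r/8)^2+8/(7r)\). Adding these bounds proves (b).

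(i) Partition \(\mathbb N\) successively into maximal intervals as in (b). They are finite because \(\rho_n\ge s_n\). Let \(k_j\) be their first elements and put \(r_j=R(k_j)\). The distance from \(k_j\) to \(k_{j+1}\) exceeds \(r_j/8\). By (b), it suffices to show that \(\sum1/r_j<\infty\).

Choose \(I_j\ni k_j\) by (a) with \(M=2r_j\). From any finite collection of these intervals, select one with least \(r_j\), remove all intervals meeting it, and repeat. Consider the removed intervals \(I_{j'}\) with \(2^mr_j\le r_{j'}<2^{m+1}r_j\). Their points \(k_{j'}\) lie within \(6\cdot2^mr_j\) of \(k_j\) and are more than \(2^mr_j/8\) apart, so there are at most 97 of them. Summing over \(m\ge0\), the intervals removed at this stage satisfy
\[
\sum_{j'}1/r_{j'}\le194/r_j\le776\,\kappa(I_j).
\]
Thus, if \(\sum1/r_j=\infty\), finite disjoint families have arbitrarily large \(\kappa\)-sums. The members meeting \(\{1,\dots,N\}\) contribute at most \(2N\). Hence beyond every \(N\) there is a finite disjoint family with sum at least one. This gives (C2), a contradiction.

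(ii) Enlarge \(M\) so that \(M\ge16(L+1)\) and \(16(2L+3)/M\le\varepsilon\). Suppose that every sufficiently late interval with \(L\le t_l-t_m\le L+1\) contains an index where \(R<M\). Since \(s_n<1\), such indices \(n_j\) can be chosen with
\[
2M\le t_{n_{j+1}}-t_{n_j}\le2M+L+2.
\]
Since \(s_n\le\rho_n\), the intervals supplied by (a) are disjoint and satisfy (C1), a contradiction.

There are therefore arbitrarily late \(W\) of the required length on which \(R\ge M\). Cut \(W\) after each \(n<l\) with \(s_n>1/2\). This gives at most \(2L+3\) pieces, each with \(\rho\le2(L+1)\le M/8\). Now apply (b) to each piece. ∎

## 3. Main Results

For an admissible triple, put \(f^*=\min f\) and
\[
g_1(x)=\operatorname{dist}(x,Sx),\qquad g_2(x)=d(x,Tx),\qquad g_3(x)=\inf_{y\in D}\sqrt{d^2(x,y)+2(f(y)-f^*)}.
\]
These functions are 2-Lipschitz. Let \(g=\max_ig_i\). The mapping \(Vx=Sx\cup T(Sx)\) is nonexpansive and compact-valued.

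**Theorem 1.** *Let \(\{x_n\}\) be an orbit of an admissible triple, with arbitrary parameters in (1). Fix \(q\in\Omega\), and put \(E_0=0\) and \(E_n=d^2(x_n,q)-d^2(x_{n+1},q)\). Then:*

*(i) \(E_n\ge0\) and \(d^2(x_n,x_{n+1})\le2\rho_nE_n\).*

*(ii) If \(s_n\ge1/2\), then \(\operatorname{dist}(x_{n+1},Vx_n)\le5\sqrt{E_n}\).*

*(iii) For all disjoint intervals \(I_j\),*
\[
\sum_j\kappa(I_j)\max_{n\in I_j}g(x_n)^2\le56\,d^2(x_1,q).
\]

*(iv) If \(\{z_k\}\) Δ-converges to \(z\) and \(g(z_k)\to0\), then \(z\in\Omega\).*

*Proof.* Let \(A,B,C\) be the distances from \(x_{n+1}\) to \(x_n,p_n,Tp_n\), respectively. Since \(Sq=\{q\}\), we have \(d(Tp_n,q)\le d(p_n,q)\le d(w_n,q)\). Lemmas 2 and 3 give
\[
\alpha_nA^2+\beta_nB^2+\gamma_nC^2+2s_nd^2(x_n,w_n)+4s_n\lambda_n(f(w_n)-f^*)\le2E_n. \tag{6}
\]

(i) By Lemma 3, \(A\le\beta_n(A+B)+\gamma_n(A+C)\). Thus \(\alpha_n^2A^2\le s_n(\beta_nB^2+\gamma_nC^2)\), and (6) yields
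\[
2E_n\ge(\alpha_n+\alpha_n^2/s_n)A^2=A^2/\rho_n.
\]

(ii) Here \(\max\{\beta_n,\gamma_n\}\ge1/4\), so (6) gives \(\min\{B,C\}\le\sqrt{8E_n}\) and \(d(x_n,w_n)\le\sqrt{2E_n}\). The claim follows because \(p_n,Tp_n\in Vw_n\).

(iii) We have
\[
g_1(x_n)\le A+B+d(x_n,w_n),\qquad g_2(x_{n+1})\le B+C,
\]
and \(g_3(x_n)^2\le d^2(x_n,w_n)+2(f(w_n)-f^*)\). Hence (6) implies
\[
a_{i,n}\,g_i(x_n)^2\le6(E_{n-1}+E_n),\qquad i=1,2,3.
\]
Let \(\kappa(I)>0\) and \(E(I)=\sum_{n\in I}(E_{n-1}+E_n)\). For each \(i\), some \(n\in I\) satisfies \(g_i(x_n)^2\le6E(I)/\kappa(I)\). As in the analysis of quasi-cyclic orders [16], (i) and the Cauchy–Schwarz inequality give
\[
d^2(x_m,x_n)\le2\rho(I)E(I),\qquad m,n\in I. \tag{7}
\]
Since \(\rho(I)\le1/\kappa(I)\) and each \(g_i\) is 2-Lipschitz,
\[
\kappa(I)\max_{n\in I}g(x_n)^2\le(\sqrt6+2\sqrt2)^2E(I)\le28E(I).
\]
Finally, \(\sum_jE(I_j)\le2d^2(x_1,q)\).

(iv) We use the standard argument (cf. [20]). Choose \(y_k\in Sz\) with \(d(z_k,y_k)\le g_1(z_k)+d(z_k,z)\). Along a subsequence, \(y_k\to y\in Sz\), and uniqueness of the asymptotic center gives \(y=z\). Likewise \(Tz=z\). Since \(g_3(z_k)\to0\), there are points \(z_k'\) with \(d(z_k,z_k')\to0\) and \(f(z_k')\to f^*\). Lemma 1, applied to sublevel sets, gives \(f(z)=f^*\). ∎

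**Theorem 2.** *For given parameters in (1), the following are equivalent:*

*(a) Condition (C1) holds.*

*(b) For every \(D\), every orbit of every admissible triple Δ-converges to a point of \(\Omega\).*

*(c) Statement (b) holds for \(D=\ell^2\) and mappings \(S\) with compact convex values.*

*Proof.* Clearly (b) implies (c). Proposition 1 below shows that (c) implies (a).

Assume (a), and let \(L=\sup_j(t_{m_{j+1}}-t_{m_j})\). By Theorem 1(iii), \(g(x_{m_j})\to0\). By Theorem 1(i), (iv) and Lemma 1, \(\{x_{m_j}\}\) Δ-converges to some \(q\in\Omega\). Consecutive iterates need not be close, so we propagate this convergence backward in time. Call a sequence of indices \(n_k\to\infty\) *good* if \(\{x_{n_k}\}\) Δ-converges to \(q\).

First, suppose that \(n_k\to\infty\), \(n_k\le l_k\), \(t_{l_k}-t_{n_k}\le L\), and \(s_n\le1/2\) for \(n_k\le n<l_k\). Then \(\rho_n\le2s_n\) at these indices, and (7) gives \(d(x_{n_k},x_{l_k})\to0\). Thus \(\{n_k\}\) is good if \(\{l_k\}\) is good.

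Second, suppose that \(s_{n_k}>1/2\) and \(\{n_k+1\}\) is good. Pass to any subsequence along which \(x_{n_k}\) Δ-converges, say to \(z\). By Theorem 1(ii),
\[
\operatorname{dist}(x_{n_k+1},Vz)\le d(x_{n_k},z)+o(1).
\]
Since \(Vz\) is compact, there are a further subsequence and a point \(v\in Vz\) such that
\[
\lim_n d(x_n,q)\le\limsup_kd(x_{n_k+1},v)\le\limsup_kd(x_{n_k},z).
\]
The first inequality holds because \(\{n_k+1\}\) is good. Therefore \(q\) is also an asymptotic center of this subsequence of \(\{x_{n_k}\}\), so \(z=q\). It follows that \(\{n_k\}\) is good.

Now take any \(n_k\to\infty\), and let \(l_k\) be the first \(m_j\ge n_k\). For large \(k\), at most \(2L\) indices \(n\in[n_k,l_k)\) have \(s_n>1/2\). Pass to a subsequence on which their number is constant. Starting from the good sequence \(\{l_k\}\), finitely many alternating applications of the two observations show that this subsequence of \(\{n_k\}\) is good. Hence the whole orbit Δ-converges to \(q\). ∎

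**Theorem 3.** *For given parameters in (1), the following are equivalent:*

*(a) Condition (C2) holds.*

*(b) For every \(D\), every orbit of every admissible triple has a Δ-cluster point in \(\Omega\).*

*(c) For every proper \(D\), every such orbit converges strongly to a point of \(\Omega\).*

*(d) Statement (c) holds for \(D=\mathbb R^4\) and mappings \(S\) with compact convex values.*

*Proof.* Under (a), Theorem 1(iii) gives \(\liminf g(x_n)=0\), and (b) follows from Theorem 1(iv). In a proper space, Δ-convergence is strong convergence, so (b) and Theorem 1(i) give (c). Clearly (c) implies (d). The remaining implication follows from Proposition 1. ∎

**Proposition 1.** *If (C2) fails, let \(\mathcal H=\mathbb R^4\) (Case I). If (C1) fails, let \(\mathcal H=\mathbb R^4\oplus\ell^2\) (Case II). In either case there is an admissible triple on \(\mathcal H\), with \(S\) convex-valued and \(\Omega=\{0\}\), having an orbit that does not converge weakly to \(0\).*

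*Proof.* If \(\sum s_n<\infty\), take \(f=0\), \(T=0\), and \(Sx=\{0\}\). Then \(x_n\to(\prod\alpha_n)x_1\ne0\) for \(x_1\ne0\). We therefore assume that \(\sum s_n=\infty\).

Write \(x=(x^{(0)},x^{(1)},x^{(2)},x^{(3)};h)\), with \(h=0\) in Case I, and let \(e_0,\dots,e_3\) be the standard basis of \(\mathbb R^4\). Define
\[
Tx=(|x^{(0)}|,|x^{(1)}|,-x^{(2)},x^{(3)};h),\qquad f(x)=\tfrac12(x^{(3)})^2.
\]
We construct \(S\) together with unit vectors \(z_n\) that satisfy (1) up to summable errors.

*Step 1: directions in \(\mathbb R^4\).* Call step \(n\) a *jump* if \(\rho_n>R(n)/8\), and a *drift* otherwise. Choose \(\sigma_n\in\{0,1\}\) with \(\sigma_{n+1}\ne\sigma_n\) exactly at jumps. Put
\[
u_{i,n}=\max\Big\{0,\frac{2R_i(n)}{R(n)}-1\Big\},\qquad
v_n=\frac{e_{\sigma_n}+u_{2,n}e_2+u_{3,n}e_3}{\|e_{\sigma_n}+u_{2,n}e_2+u_{3,n}e_3\|}.
\]
If \(u_{i,n}>0\), then \(i\) is cheap at \(n\). When \(R(n)>8\), the following also hold.

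- **(F1)** At a jump, \(\alpha_n<8/R(n)\le64c_n\).
- **(F2)** At a drift, \(\|v_{n+1}-v_n\|\le6\rho_n/R(n)\), and \(u_{2,n}>0\) implies that 2 is cheap at \(n+1\). Both statements follow from (5).
- **(F3)** At a drift where 1 is cheap, \(\beta_n=a_{1,n}\). Indeed, \(a_{1,n}\le1/R_1(n)\le4/R(n)<1/(1+\rho_n)=\alpha_n\).

*Step 2: the reference sequence.* In Case I, put \(b_n=1\) and \(h_n=0\), and call every step *inner*.

In Case II, we use a slowly rotating vector, as in the examples of [18, 19]. Let \(h(\tau)\) be the unit-speed path joining consecutive basis vectors of \(\ell^2\) by quarter circles, and put \(h_n=h(\log(1+t_n))\). Let \(\delta_k=2^{-k-1}\). Lemma 4(ii) gives successive disjoint intervals \(W_k=\{m_k,\dots,l_k\}\) with
\[
\delta_k^{-2}\le t_{l_k}-t_{m_k}\le\delta_k^{-2}+1,\qquad \min_{W_k}R\ge\delta_k^{-2},\qquad\sum_{W_k}c_n\le\delta_k.
\]
Put \(b_n=0\) outside these intervals, and
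\[
b_n=\min\{\tfrac12,\ \delta_k+\delta_k^2\min(t_n-t_{m_k},\,t_{l_k}-t_n)\},\qquad n\in W_k.
\]
Then \(b_n=\delta_k\) at the ends of \(W_k\), and \(b_n=1/2\) somewhere in \(W_k\). Call step \(n\) *inner* if \(n\) and \(n+1\) lie in the same \(W_k\).

In both cases, set
\[
z_n=b_nv_n+\sqrt{1-b_n^2}\,h_n.
\]
Along the inner steps, \(R(n)\to\infty\) and \(\sum(c_n+c_{n+1})<\infty\); in Case I this is Lemma 4(i). Let \(\theta_n=\|h_{n+1}-h_n\|+2|b_{n+1}-b_n|\) at inner steps, and \(\theta_n=\|h_{n+1}-h_n\|\) otherwise. Since \(\|h_{n+1}-h_n\|\le s_n/(1+t_n)\), and \(|b_{n+1}-b_n|\le\delta_k^2s_n\) within \(W_k\),
\[
\theta_n/s_n\to0,\qquad\sum\theta_n^2/s_n<\infty. \tag{8}
\]
In Steps 3 and 4, only sufficiently large \(n\) are considered.

*Step 3: the desired selections.* For unit vectors \(z,z'\), the vector \(y^*=z'+(z'-z)/\rho_n\) satisfies
\[
\alpha_nz+s_ny^*=z',\qquad s_n(\|y^*\|^2-1)=\|z'-z\|^2/\rho_n.
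\]
Its normalization \(Y_n(z,z')=y^*/\|y^*\|\) therefore satisfies
\[
\|\alpha_nz+s_nY_n(z,z')-z'\|\le\frac{\|z'-z\|^2}{\rho_n},\qquad
\|Y_n(z,z')-z'\|\le\frac{\|z'-z\|}{\rho_n}. \tag{9}
\]

Let \(n\) be inner. Put \(y_n=z_{n+1}\) at a jump and \(y_n=Y_n(z_n,z_{n+1})\) at a drift. At a drift, (F2) gives \(\|z_{n+1}-z_n\|\le6\rho_n/R(n)+\theta_n\). By (F1), (8), and (9),
\[
\|\alpha_nz_n+s_ny_n-z_{n+1}\|\le128c_n+2\theta_n^2/s_n,\qquad\|y_n-z_{n+1}\|\to0. \tag{10}
\]

Coordinate \(1-\sigma_{n+1}\) of \(y_n\) is zero, and coordinate \(\sigma_{n+1}\) is positive. At a jump this is clear. At a drift, the latter coordinate before normalization is at least
\[
b_{n+1}/\sqrt3-|b_{n+1}-b_n|/s_n-6/R(n).
\]
This is eventually positive in Case I, and it is at least \(\delta_k/\sqrt3-7\delta_k^2>0\) for large \(k\) in Case II. Thus \(T\hat y_n=y_n\), where \(\hat y_n\) is obtained from \(y_n\) by changing the signs of coordinates \(0,1,2\).

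Choose \(\pi_n\) by the first applicable rule.

- If \(n\) is a drift and 1 is cheap at \(n\), put \(\pi_n=\hat y_n\).
- If \(y_n^{(2)}=0\), put \(\pi_n=y_n\). Then \(T\pi_n=y_n\).
- Otherwise, put \(\pi_n=y_n\) if \(\gamma_n\le\beta_n\), and \(\pi_n=\hat y_n\) if \(\gamma_n>\beta_n\).

Under the last rule, 2 is cheap at \(n+1\), by the definition of \(y_n\) and (F2). Together with (F3), this gives
\[
\|\beta_n\pi_n+\gamma_nT\pi_n-s_ny_n\|\le2(c_n+c_{n+1}). \tag{11}
\]

Let \(v_n'\) be the normalized \(\mathbb R^4\)-component of \(\pi_n\). Then \((v_n,v_n')\) belongs to the compact set
\[
\Gamma=\{(v,v')\in\mathbb R^4\times\mathbb R^4:\ \|v\|=\|v'\|=1,\ \max(\|v-v'\|,\,|v^{(2)}|+|v^{(3)}|)\ge\tfrac12\}.
\]
Indeed, at a jump or when \(\pi_n=\hat y_n\), coordinate \(\sigma_n\) of \(v_n-v_n'\) is at least \(1/\sqrt3\). In the remaining case 1 is not cheap at \(n\), so \(u_{2,n}=1\) or \(u_{3,n}=1\).

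At steps that are not inner, put \(\pi_n=Y_n(h_n,h_{n+1})\) and \(v_n'=-v_n\).

*Step 4: the mapping \(S\).* Each basis vector of \(\ell^2\) occurs in only finitely many \(h_n\). Hence there is a diagonal operator \(\Lambda\), with entries in \((0,1)\), such that \(\sum\|\Lambda h_n-h_n\|<\infty\). In Case I, \(\Lambda\) acts on the zero space. For \((v,v')\in\Gamma\), define
\[
Q_{v,v'}(\xi;h)=(\langle\xi,v\rangle v';\Lambda h).
\]

Put \(\tilde\pi_n=b_nv_n'+\sqrt{1-b_n^2}\,h_n\) at inner steps, and \(\tilde\pi_n=h_n\) otherwise. By (8)–(10), the \(\ell^2\)-components of the unit vectors \(\pi_n,\tilde\pi_n\) differ by \(o(1)\). Their \(\mathbb R^4\)-components are nonnegative multiples of \(v_n'\), so \(\|\pi_n-\tilde\pi_n\|\to0\). Choose plane rotations \(O_n\) with \(O_n\tilde\pi_n=\pi_n\) and \(\|O_n-\mathrm{Id}\|\to0\), and set
\[
G_n=(1-2^{-n})O_nQ_{v_n,v_n'}.
\]
The family \(\mathcal G\) consisting of \(0\), the \(G_n\), and all \(Q_{v,v'}\) with \((v,v')\in\Gamma\) is compact in operator norm. Its members have norm at most one. Consequently,
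\[
Sx=\overline{\operatorname{conv}}\{Gx:G\in\mathcal G\}
\]
is nonexpansive, has compact convex values, and satisfies \(S0=\{0\}\).

If \(0\ne x\in Sx\), then \(\|x\|^2\le\max_{G\in\mathcal G}\langle Gx,x\rangle\), so \(Gx=x\) for some \(G\in\mathcal G\). Since \(\|G_n\|<1\), this operator is some \(Q_{v,v'}\). It follows that \(x\) is a multiple of \((v;0)\) and that \(v'=v\). By the definition of \(\Gamma\), either \(x^{(2)}\ne0\) or \(x^{(3)}\ne0\). Thus \(x\notin F(T)\cap\operatorname{argmin}f\), and \(\Omega=\{0\}\).

*Step 5: an exact orbit.* The mapping
\[
\Phi_nx=\alpha_nx+\beta_nG_nJ_{\lambda_n}x+\gamma_nTG_nJ_{\lambda_n}x
\]
is nonexpansive and is a permitted step of (1). Put \(\varepsilon_n=\|\Phi_nz_n-z_{n+1}\|\). The resolvent divides coordinate 3 by \(1+\lambda_n\), and that coordinate of \(z_n\) vanishes unless 3 is cheap at \(n\). Hence \(s_n\|J_{\lambda_n}z_n-z_n\|\le c_n\). At inner steps, (10) and (11) give
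\[
\varepsilon_n\le131c_n+2c_{n+1}+2\theta_n^2/s_n+\|\Lambda h_n-h_n\|+2^{-n}.
\]
At the other steps, comparison with \(\Phi_nh_n\) and (9) give
\[
\varepsilon_n\le\theta_n^2/s_n+\|\Lambda h_n-h_n\|+2^{-n}+\|z_n-h_n\|+\|z_{n+1}-h_{n+1}\|.
\]
Here the last two terms vanish except at the ends of the \(W_k\), where they are at most \(2\delta_k\). Therefore \(\sum\varepsilon_n<\infty\).

Choose \(N\) with \(\sum_{n\ge N}\varepsilon_n\le1/4\). Start at \(x_1=z_N/\prod_{n<N}\alpha_n\) and select \(p_n=0\) for \(n<N\), so that \(x_N=z_N\). Thereafter put \(x_{n+1}=\Phi_nx_n\). Then \(\|x_n-z_n\|\le1/4\) for all \(n\ge N\). Since \(b_n\ge1/2\) infinitely often, the \(\mathbb R^4\)-component of \(x_n\) does not tend to zero. ∎

We next determine when the conclusion can be strengthened. A continuous path \(c:[0,\infty)\to D\) is called *escaping* if it lies on a sphere \(\{x:d(x,q)=r\}\), with \(q\in D\) and \(r>0\), and \(c(\tau_k)\) Δ-converges to \(q\) whenever \(\tau_k\to\infty\).

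**Theorem 4.** *Fix \(D\) and parameters satisfying (2). Every orbit of every admissible triple on \(D\) converges strongly if and only if \(D\) contains no escaping path. Here the compact values of \(S\) are not required to be convex.*

*Proof.* Condition (2) implies (C1), with \(I_j=\{2j-1,2j\}\). Thus an orbit Δ-converges to some \(q\in\Omega\), and \(d(x_n,x_{n+1})\to0\) by Theorem 1(i). Suppose that \(d(x_n,q)\to2r>0\). Join a tail of the orbit by geodesics and project this path onto the closed ball of radius \(r\) about \(q\). By (4), the result is an escaping path.

Conversely, suppose that an escaping path exists. Approximate it by a polygonal path, with small errors tending to zero, and project onto a smaller concentric sphere, of radius \(r\). This gives a locally rectifiable escaping path \(c\). Its length is infinite, since otherwise it would converge to a point of the sphere. Parametrize it by arclength.

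Fix an integer \(m\ge1/\inf s_n\). For \(j\ge0\), let \(\omega_j(\eta)\) be the supremum of the amounts by which polygons inscribed in \(c|_{[j,j+2]}\), of mesh at most \(\eta\), fall short of length 2. Since \(\omega_j(\eta)\to0\) as \(\eta\to0\), we can choose \(\eta_j\in(0,1]\) with
\[
m\sqrt{2\omega_j(\eta_j)}\le2^{-j-3}r.
\]
Put \(\tau_1=0\). When \(\tau_n\in[j,j+1)\), set \(\tau_n'=\tau_n+\eta_j\) and \(\tau_{n+1}=\tau_n+s_n\eta_j\). Then \(\tau_n\to\infty\). Let \(\ell_n=d(c(\tau_n),c(\tau_n'))\), and let \(\varepsilon_n\) be the distance from \(c(\tau_{n+1})\) to \(\alpha_nc(\tau_n)\oplus s_nc(\tau_n')\). By (3),
\[
\varepsilon_n^2\le\alpha_ns_n(\eta_j^2-\ell_n^2)\le\eta_j(\eta_j-\ell_n).
\]
For fixed \(j\) and a fixed residue of \(n\) modulo \(m\), the intervals \([\tau_n,\tau_n']\subset[j,j+2]\) do not overlap. Their lengths total at most 2, and their deficits \(\eta_j-\ell_n\) total at most \(\omega_j(\eta_j)\). The Cauchy–Schwarz inequality now gives \(\sum_n\varepsilon_n\le r/4\).

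Let \(x_1=c(0)\). Recursively, choose \(p_n\in[q,c(\tau_n')]\) with
\[
d(p_n,q)=(1-2^{-n-2})\,d(x_n,q),
\]
and put \(x_{n+1}=\alpha_nx_n\oplus s_np_n\). The errors \(\zeta_n=d(x_n,c(\tau_n))\) satisfy \(d(p_n,c(\tau_n'))\le\zeta_n+2^{-n-2}r\). Joint convexity gives
\[
\zeta_{n+1}\le\zeta_n+2^{-n-2}r+\varepsilon_n.
\]
Hence \(\zeta_n\le r/2\) and \(d(x_n,q)\ge r/2\). Also, \(d(x_n,q)\) decreases, and (3) gives \(d(x_n,p_n)\to0\). By (4), \(\{x_n\}\) Δ-converges to \(q\), so it does not converge strongly.

Let \(S_nx\) be the point of \([q,p_n]\) at distance \(\max\{0,d(p_n,q)-d(x,x_n)\}\) from \(q\). Each \(S_n\) is nonexpansive, \(S_nx_n=p_n\), and \(S_nq=q\). By (4), \(S_nx\to q\) for every \(x\). Thus
\[
Sx=\{q\}\cup\{S_nx:n\ge1\}
\]
is nonexpansive and compact-valued. Since \(d(p_n,q)<d(x_n,q)\), we have \(d(S_nx,q)<d(x,q)\) for \(x\ne q\), and so \(F(S)=\{q\}\). The triple \((0,\mathrm{Id},S)\) is admissible and has \(\{x_n\}\) as an orbit. ∎

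**Remark 1.**

(i) Theorem 2 contains [13, Theorem 2] and replaces (2) by the weakest possible parameter condition for the same algorithm and the same class of problems.

(ii) Paths on spheres of an \(\mathbb R\)-tree are constant. Under (2), the convergence is therefore strong in every complete \(\mathbb R\)-tree, whether or not it is locally compact.

**Corollary 1.** *Let \((f,T,S)\) be admissible on a closed convex subset of a real Hilbert space. Under (C1), every orbit converges weakly to a point of \(\Omega\). In finite dimensions, (C2) suffices for strong convergence.*

**Remark 2.** Compact values cannot be replaced by closed bounded convex values, even under (2). In \(\mathbb R\oplus\ell^2\), take \(f=0\), \(T=\mathrm{Id}\), and, with \(h_n\) as in Case II,
\[
z_n=(1;h_n)/\sqrt2,\qquad G_nx=(1-2^{-n})\langle x,z_n\rangle Y_n(z_n,z_{n+1}).
\]
Let \(Sx\) be the closed convex hull of \(0\) and the \(G_nx\). For \(x\ne0\), the numbers \(\langle G_nx,x\rangle\) are less than \(\|x\|^2\) and have limit at most \(\|x\|^2/2\). Thus \(\Omega=\{0\}\). By (9) and the last paragraph of Step 5, some orbit eventually stays within \(1/4\) of \(z_n\), so it does not converge weakly to zero. In particular, [13, Corollary 1], which is stated for closed bounded values, needs an additional hypothesis such as compactness of the values.

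## 4. Numerical Examples

The criteria are now evaluated for explicit parameter sequences.

**Example 1.** Suppose that all four parameters are at least \(a>0\) at indices \(n_j\) with \(2\le n_{j+1}-n_j\le K\), and are arbitrary elsewhere. Then \(\kappa(\{n_j,n_j+1\})\ge a^2\), so (C1) holds.

**Example 2.** Let \(\beta_n=\gamma_n\le1/3\) and \(\lambda_n=1\). If \(\sum\beta_n=\infty\), partition \(\mathbb N\) into intervals \(\{k,\dots,l\}\) with \(1\le t_l-t_k\le2\). Each has \(\kappa\ge1/6\), so (C1) holds. If \(\sum\beta_n<\infty\), both conditions fail because \(\kappa\le a_3\).

**Example 3.** Let \(\alpha_n=\beta_n=\gamma_n=1/3\). Singleton intervals and the bound \(\kappa\le a_3\) show that (C2) is equivalent to \(\sum\lambda_n=\infty\). The intervals in (C1) have bounded lengths and gaps, so (C1) is equivalent to \(\inf_n(\lambda_n+\dots+\lambda_{n+K})>0\) for some \(K\).

**Example 4.** Let \(\alpha_n=1/2\), and choose indices with \(d_j=n_{j+1}-n_j\ge3\). Put \(\gamma_{n_j}=1/4\) for odd \(j\) and \(\lambda_{n_j}=1\) for even \(j\). Let all other \(\gamma_n,\lambda_n\) equal \(4^{-n}\), and put \(\beta_n=1/2-\gamma_n\). All three series \(\sum_na_{i,n}\) diverge.

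Mark \(n_j+1\) for odd \(j\) and \(n_j\) for even \(j\). An interval with at most one mark has \(\kappa(I)\le\sum_{n\in I}4^{1-n}\). An interval containing marks \(j\) and \(j+1\) has \(\kappa\le1/(d_j-1)\), and the shortest such interval has \(\kappa\ge1/(d_j+1)\). Thus (C1) holds exactly when \(\sup d_j<\infty\), and (C2) holds exactly when \(\sum1/d_j=\infty\).

**Table 1.** Guaranteed convergence to a solution for admissible triples.

| Parameters | All complete CAT(0) spaces (Δ) | All proper CAT(0) spaces (strong) |
|---|---|---|
| Example 1 | yes | yes |
| Example 2, \(\beta_n=1/(n+2)\) | yes | yes |
| Example 3, \(\lambda_n=1/\log(n+1)\) | no | yes |
| Example 4, \(d_j=j+2\) | no | yes |
| Example 4, \(d_j=(j+1)^2\) | no | no |

**Remark 3.** By Example 3, the classical condition \(\sum\lambda_n=\infty\) does not suffice for (1) in \(\ell^2\). By Example 4, divergent sums of the kind used in [14] do not suffice even in \(\mathbb R^4\). For those schedules, a reciprocal-gap condition of Tseng's type [16] is necessary as well as sufficient.
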